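# Recovering Absolute Abundances from Compositions in Nonlinear Latent Factor Models for Microbiome Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequencing measures the composition of a microbial sample but not its total load. We ask when the variation of compositions across samples determines the loads, up to one common unit. We assume that the expected abundance of each species is an unknown analytic function of one linear combination of $K\ge2$ continuous sample characteristics. The characteristics may be latent, but $K$ is known. For strictly monotone links with nonvanishing derivative and species in general position, we prove that the load is determined unless all species but at most one follow a Box–Cox link with a common exponent. The logistic-normal and linear mixing models are among these exceptions. We then construct a polynomial-time estimator of individual loads from a table with $I$ species, $J$ samples and $n$ reads per sample. It requires conditionally independent species of comparable abundance, and nondegeneracy conditions that we verify for zero-inflated models with random coefficients. Its squared error is of order $(1/I+1/J)(1+I/n)$ up to logarithmic factors. When $J\ge I$ this is optimal up to such factors. No reference species, sparsity of effects or measured loads are needed, and $n$ can be much smaller than $I$.

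## 1 Introduction

A central aim of microbiome studies is to learn which species grow or decline as the characteristics of the host change. Read counts address this question only indirectly, because they are unaffected when all abundances in a sample are multiplied by the same number. The missing total, the microbial load, varies widely between individuals and confounds associations with disease (Vandeputte et al., 2017; Nishijima et al., 2025).

Without restrictions on the abundances, quantities that depend on the load cannot be estimated consistently (Nixon et al., 2022). Log-linear regression does not remove the difficulty, since its coefficients are identified only up to a shift common to all species (Clausen and Willis, 2024). The same holds for logistic-normal factor models such as that of Grantham et al. (2020). Existing methods therefore add information. They assume that reference species are unaffected by the covariates (Li et al., 2021; Wang, 2023), or that the covariance matrix of log abundances is sparse (Cao et al., 2019), or they train a predictor on measured loads (Nishijima et al., 2025). The first two assumptions fail when a latent factor moves every species.

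The mixed effects model of Ren et al. (2020), which extends Ren et al. (2017), suggests another possibility. It accommodates zeros by using the link $x_+^2$ in place of the exponential. Its identifiability result recovers the regression coefficients themselves, and not only their differences across species. The proof reads the coefficients from the pattern of structural zeros. It uses a known link and an unspecified read depth, and it gives no rate of estimation. This raises three questions. Which links carry information on the absolute scale? Must the link be known? Can the information be extracted when structural zeros are hidden among sampling zeros?

We answer these questions for models with $K\ge2$ continuous factors and an unknown analytic link for each species.

- Theorem 1 classifies, for strictly monotone links with nonvanishing derivative and species in general position, the models that lose the scale. They are the Box–Cox models, with at most one exceptional species.
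- Theorem 2 recovers the load of each sample from counts alone, under conditional independence and the boundedness and nondegeneracy conditions (A1)–(A4). Proposition 1 verifies these conditions for a class containing the link of Ren et al. (2020).
- Theorem 3 shows, for that link and $J\ge I$, that knowing all species parameters would improve the rate by at most logarithmic factors.
- Theorem 4 compares loads consistently across groups, such as cases and controls, in models with Gaussian errors and random species parameters. Every species may be affected by the grouping.

The source of information is curvature. The compositions lie near a $K$-dimensional surface, and the gradient of the log load turns out to be a coefficient in a linear regression, across species, between the first and second derivatives of this surface.

Unknown coordinatewise links also appear in post-nonlinear mixtures (Taleb and Jutten, 1999). Lyu and Fu (2022) identify such mixtures by differentiating a functional equation twice, and we use the same device. Their observations are not subject to an unknown normalization. Feng (2023) estimates the mean matrix of a nonlinear factor model, which here would give the compositions but not the loads. Our Lemma 1 is a form of the classical equation for geodesic foliations used in web geometry (Goldberg and Lychagin, 2010). The first two steps of our estimator rely on the approximate low rank of analytic latent variable models (Udell and Townsend, 2019) and on local polynomial fitting of manifolds (Aamari and Levrard, 2019). To our knowledge, the classification and the regression identity for the load are new.

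Section 2 specifies the model and studies identifiability. Section 3 describes the estimator and Section 4 its accuracy. Section 5 discusses limitations. The longer proofs are in the Supplementary Material at the end.

## 2 Model

### 2.1 Latent factors with unknown links

Let $A_{i,j}\ge0$ be the absolute abundance of species $i\le I$ in sample $j\le J$. The load is $S_j=\sum_iA_{i,j}$ and the composition is $P_{i,j}=A_{i,j}/S_j$. If $S_j=0$ we take the composition to be uniform. Given all abundances, the count vectors $(n_{i,j};i\le I)$ are independent multinomials with $n$ reads and probabilities $(P_{i,j};i\le I)$.

Each sample has a state $Y_j\in\mathbb R^K$, where $K\ge2$ is fixed and known. The state collects latent factors and continuous covariates, and we treat all of it as unobserved. Given $Y=(Y_j)$, the $A_{i,j}$ are independent and

$$
\mathbb E(A_{i,j}\mid Y)=\mu_i(Y_j),\qquad \log\mu_i(y)=f_i(y)=F_i(\langle X_i,y\rangle). \tag{1}
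$$

The vectors $X_i$ and the functions $F_i$ are unknown. A function of a single linear form, such as $f_i$, is called a ridge function. We define

$$
s(y)=\log\Big(I^{-1}\sum_i\mu_i(y)\Big),\qquad u_i(y)=f_i(y)-s(y),\qquad p_i(y)=e^{u_i(y)}.
$$

Thus $s$ is the log expected load, up to a constant, and $p/I$ is the normalized vector of expected abundances. We call the image of $u=(u_i)$ the *composition surface*.

We write $|\cdot|$ for the Euclidean norm. On $\mathbb R^I$ we also use the inner product $\langle x,x'\rangle_I=I^{-1}\sum_ix_ix_i'$ and its norm $\|\cdot\|$.

### 2.2 Zero-inflated links

Our main example is

$$
A_{i,j}=g_i(Q_{i,j}),\qquad Q_{i,j}=v_i+\langle X_i,Y_j\rangle+\epsilon_{i,j},\qquad \epsilon_{i,j}\overset{iid}\sim\mathcal N(0,1). \tag{2}
$$

For $b\ge1$, let $\mathcal G_b$ be the class of nondecreasing functions $g:\mathbb R\to[0,\infty)$ with

$$
g(x)\le b(1+|x|)^b,\qquad g(b)-g(-b)\ge1/b.
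$$

These links may have jumps and may vanish on a half-line. The choice $g_i(x)=\sigma_ix_+^2$ gives the finite-species model of Ren et al. (2020) with an intercept. Their misspecified link $\sigma_ix_+$ is also included.

For $g\in\mathcal G_b$, the function $m_g(\theta)=\mathbb Eg(\theta+\epsilon)$ is entire, and $m_g>0$ and $m_g'>0$ on $\mathbb R$. Model (2) is therefore a case of (1), with $F_i(t)=\log m_{g_i}(v_i+t)$.

### 2.3 Identifiability

We first ask whether the composition surface determines $s$. Let $y$ range over an open ball $\mathcal O$, which can be arbitrarily small. An *equivalent model* consists of $C^2$ ridge functions $\tilde f_i$ and a $C^2$ diffeomorphism $\psi$ from $\mathcal O$ onto an open subset of $\mathbb R^K$ such that

$$
\tilde f_i(\psi(y))=f_i(y)-c(y),\qquad i\le I,\ y\in\mathcal O, \tag{3}
$$

for some function $c$. Such a model has the same compositions, and its log expected load is $s-c$.

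We say that species $i$ is *Box–Cox with exponent* $\lambda$ if $\mu_i^\lambda$ is affine on $\mathcal O$. For $\lambda=0$ we require instead that $\log\mu_i$ is affine. Two simple cases show how the scale can be lost. In both, species 1 is arbitrary.

1. *Exponent zero.* Suppose that $f_i$ is affine for $i\ge2$, as in the logistic-normal model. Take $\psi(y)=y$ and $c(y)=\langle X_1,y\rangle$. Every $f_i-c$ is a ridge function.

2. *Exponent $\lambda\ne0$.* Suppose that $\mu_i(y)^\lambda=b_i+\langle W_i,y\rangle$ for $i\ge2$. For small $\eta\neq0$ put
$$
z=\psi(y)=\frac{y}{1+\eta\langle X_1,y\rangle},\qquad c(y)=\lambda^{-1}\log(1+\eta\langle X_1,y\rangle).
$$
Then $(\mu_ie^{-c})^\lambda=b_i(1-\eta\langle X_1,z\rangle)+\langle W_i,z\rangle$ is affine in $z$, and $f_1-c$ is a function of $\langle X_1,z\rangle$. Linear mixing models have $\lambda=1$. The link $x_+^2$ without an error term has $\lambda=1/2$ on the species that are present.

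We say that the species are in *general position* if the $X_i$ are pairwise linearly independent and, at some $y\in\mathcal O$, no nonzero polynomial of degree at most three vanishes at all the points $\nabla f_i(y)$. If $0\in\mathcal O$ and all $F_i'(0)\neq0$, this holds for almost all $(X_i)$ as soon as $I\ge\binom{K+3}3$, because $\nabla f_i(0)=F_i'(0)X_i$. For two factors, ten species suffice.

**Theorem 1.** *Let the $F_i$ be real analytic with nonvanishing derivative, and let the species be in general position.*

*(a) If all species but at most one are Box–Cox with a common exponent, there is an equivalent model with nonconstant $c$.*

*(b) Otherwise, in every equivalent model $c$ is constant and $\psi$ is affine.*

Part (a) is the construction above, and part (b) is proved in Section S1.

In model (2), no species with $g\in\mathcal G_b$ and $X\ne0$ is Box–Cox. Indeed, by analyticity $m_g^\lambda$, or $\log m_g$, would be affine on all of $\mathbb R$. For $\lambda\neq0$ this is impossible for a positive nonconstant function. For $\lambda=0$ it contradicts polynomial growth.

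The restriction $K\ge2$ is needed, because for $K=1$ every function is a ridge function. General position cannot be dropped either. For unit vectors $X_i\in\mathbb R^2$, the identity $\langle X_i,y\rangle^2-|y|^2=-\langle X_i^\perp,y\rangle^2$ gives another solution of (3), in which the gradients lie on a circle.

## 3 Estimation of the microbial load

### 3.1 A regression across species

Ridge functions satisfy a second-order equation that keeps its form under changes of coordinates.

**Lemma 1.** *Let $\psi$ be a $C^2$ local diffeomorphism with Jacobian $M$, and put $\Gamma(\beta)=\sum_l(M^{-\top}\beta)_l\nabla^2\psi_l$. If $f$ is a $C^2$ ridge function and $h=f\circ\psi$, then for every skew-symmetric matrix $R$,*

$$
\nabla^2h-\Gamma(\nabla h)=M^\top(\nabla^2f)M,\qquad \{\nabla^2h-\Gamma(\nabla h)\}R\,\nabla h=0.
$$

*Proof.* The first identity is the chain rule. Write $f=F(\langle X,\cdot\rangle)$ and $\zeta=M^\top X$. The second expression equals $F''F'\zeta\zeta^\top R\zeta=0$. ∎

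Let $\mathcal P_2$ be the space of polynomial maps $\mathbb R^K\to\mathbb R^K$ of degree at most two. We define the *curvature index* $\gamma\geq0$ by

$$
\gamma(y)^2=\inf_{|e|=1}\ \inf_{q\in\mathcal P_2}\ \frac1I\sum_i\big|\nabla^2f_i(y)e-q(\nabla f_i(y))\big|^2 .
$$

It vanishes if all species are Box–Cox with exponent $\lambda$, since then $\nabla^2f_i=-\lambda\nabla f_i\nabla f_i^\top$.

Now let $t$ be arbitrary local coordinates on the composition surface. They are related to the state by an unknown local diffeomorphism $y(t)$ with Jacobian $M$. At a fixed $t$, let $a_i$ and $H_i$ be the gradient and Hessian of $u_i(y(t))$. These can be computed from the surface. Our target is the gradient $\omega^*$ of $s(y(t))$.

Let $\mathcal R=\{e_le_{l'}^\top-e_{l'}e_l^\top:l<l'\}$, where $(e_l)$ is the standard basis. For $\vartheta=(\omega,(q_R)_{R\in\mathcal R})$ with $\omega\in\mathbb R^K$ and $q_R\in\mathcal P_2$, set

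$$
\Lambda(\vartheta)^2=\frac1I\sum_i\sum_{R\in\mathcal R}\big|H_iR(a_i+\omega)-q_R(a_i)\big|^2. \tag{4}
$$

We identify polynomials with their coefficient vectors, so minimizing (4) is a linear least squares problem.

**Lemma 2.** *There is $\vartheta^*=(\omega^*,(q_R^*))$ with $\Lambda(\vartheta^*)=0$. For every $\vartheta$,*

$$
\Lambda(\vartheta)\ge\sigma_{\min}(M)^2\,\gamma(y(t))\,|\omega-\omega^*|.
$$

*Proof.* Apply Lemma 1 to $f_i\circ y=u_i\circ y+s\circ y$. With the affine map $\mathcal Q(a)=\Gamma(a+\omega^*)-\nabla^2(s\circ y)$, it gives

$$
H_i-\mathcal Q(a_i)=M^\top(\nabla^2f_i)M,\qquad \{H_i-\mathcal Q(a_i)\}R(a_i+\omega^*)=0 .
$$

We can therefore take $q_R^*(a)=\mathcal Q(a)R(a+\omega^*)$.

Subtract the zero residual at $\vartheta^*$ from the residual at $\vartheta$. Since $a_i=M^\top\nabla f_i-\omega^*$, the result has the form

$$
M^\top\{(\nabla^2f_i)MR(\omega-\omega^*)-\bar q_R(\nabla f_i)\},\qquad \bar q_R\in\mathcal P_2 .
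$$

The bound follows from the definition of $\gamma$ and the identity $\sum_{R\in\mathcal R}|Rx|^2=(K-1)|x|^2$. ∎

### 3.2 The algorithm

We use the tuning parameters

$$
\ell=\lceil\log(3IJ)\rceil,\quad N=\ell^2,\quad d=\binom{N+K}K,\quad r=\ell^{-5},\quad \rho^2=\Big(\frac1I+\frac1J\Big)\Big(1+\frac In\Big).
$$

1. *Denoising.* Put $D_j=(In_{i,j}/n;i\le I)$ and split the samples into two halves. For sample $j$, let $h_1,\dots,h_d$ be the leading left singular vectors of the matrix formed by the $D_{j'}$ of the other half, scaled so that $\|h_l\|=1$. Shuffle the reads of sample $j$ and form $100\ell$ disjoint blocks of $\lfloor n/(100\ell)\rfloor$ reads. In each block, average the entry of $h_l$ indexed by the species of each read. Let $\hat\beta_{l,j}$ be the median of these averages. Clip the entries of $\sum_l\hat\beta_{l,j}h_l$ to $[1/\ell,\ell]$ and take logarithms to obtain $\hat u_j$.

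2. *Local coordinates.* For each sample $k$, let $\mathcal N_k=\{j:\|\hat u_j-\hat u_k\|\le r\}$. Among the vectors $\hat u_j-\hat u_k$, $j\in\mathcal N_k$, choose $K$ that span the largest volume. Let $E$ be a linear isometry from $\mathbb R^K$ onto their span, with adjoint $E^*$, and put $\hat t_j=E^*(\hat u_j-\hat u_k)$. Fit a polynomial $\hat U:\mathbb R^K\to\mathbb R^I$ of degree at most $N$ to the pairs $(\hat t_j,\hat u_j)$, $j\in\mathcal N_k$, by least squares.

3. *Regression.* At a point $t$, let $\hat\Lambda$ be (4) computed from the derivatives of $\hat U$, with their entries clipped to $[-\ell,\ell]$. Let $\hat\omega_k(t)$ be the first component of the minimizer of $\hat\Lambda(\vartheta)^2+\rho^2|\vartheta|^2$.

4. *Integration.* Join samples $k$ and $j$ when $\|\hat u_j-\hat u_k\|\le r/4$. Using the coordinates at $k$, put
$$
\hat\Delta_{k,j}=\frac1I\sum_{l=1}^I\langle\hat\omega_k(l\hat t_j/I),\hat t_j\rangle .
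$$
Let $\hat s_j$ be the sum of these increments along a shortest path from sample 1 to sample $j$. Put $\hat f_j=\hat u_j+\hat s_j\mathbf 1$.

If a step is undefined, the algorithm returns zero. Its only inputs are the counts and $K$. For fixed $K$ it uses two singular value decompositions and a number of further arithmetic operations that is polynomial in $I$, $J$ and $n$.

## 4 Accuracy of the estimates

### 4.1 Estimating loads and absolute abundances

Let $\Omega$ be the closed unit ball of $\mathbb R^K$. For a constant $B\ge1$ we assume the following.

- **(A1)** $|X_i|\le1$, and $F_i$ is holomorphic and bounded by $B$ within distance $2/B$ of $[-1,1]$.
- **(A2)** The $Y_j$ are i.i.d. on $\Omega$ with density at least $1/B$, and $\mathbb E(A_{i,j}^q\mid Y)^{1/q}\le Bq^B$ for all $q\ge1$.
- **(A3)** $\|u(y)-u(y')\|\ge|y-y'|/B$ for $y,y'\in\Omega$.
- **(A4)** $\gamma(y)\ge1/B$ for $|y|\le1+1/B$.

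Condition (A1) makes the expected abundances comparable. Condition (A3) says that distinct states have distinct compositions. Condition (A4) keeps the model away from the exceptions of Section 2.3.

**Theorem 2.** *Assume model (1) and (A1)–(A4). There is a constant $C_*$, depending only on $K$ and $B$, such that if $\rho\ell^{C_*}\le1$, then with probability at least $1-1/(IJ)$,*

$$
\max_{j\le J}\Big\{\big|\hat s_j+s(Y_1)-\log(S_j/I)\big|+\big\|\hat f_j+s(Y_1)\mathbf 1-f(Y_j)\big\|\Big\}\le\rho\,\ell^{C_*}.
$$

The only undetermined quantity is the common unit $s(Y_1)$. In particular, $\hat s_j-\hat s_{j'}$ estimates the realized log load ratio $\log(S_j/S_{j'})$, uniformly over pairs of samples.

For example, if $J=I$ and $n=\lceil I^a\rceil$ with $0<a<1$, the error tends to zero although the fraction of nonzero counts also tends to zero. Structural zeros never have to be distinguished from sampling zeros.

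**Proposition 1.** *In model (2), let $g_1,\dots,g_I\in\mathcal G_b$ be arbitrary. Let the $(v_i,X_i)$ be i.i.d. with a compactly supported density on $\mathbb R^{1+K}$, and let the states be i.i.d. with density bounded below on $\Omega$. There are positive constants $B,c,C$, not depending on $I$ or on the links, such that (A1)–(A4) hold with probability at least $1-Ce^{-cI}$ over $(v_i,X_i)_{i\le I}$.*

Here a fixed scale factor is moved from $X_i$ into $F_i$ so that $|X_i|\le1$. The coefficients need not be centered. All species may increase with the same factor.

### 4.2 Comparison with known species parameters

**Theorem 3.** *In model (2), let $g_i(x)=\sigma_ix_+^2$ with $\sigma_i\in[1/b,b]$. Assume $|v_i|,|X_i|\le b$ and $I^{-1}\sum_iX_iX_i^\top\succeq b^{-1}\mathrm{Id}$. Let $J\ge2$ and let the states be i.i.d. uniform on $\Omega$. There is $c=c(K,b)>0$ such that every estimator $T$, even one that uses all the $(\sigma_i,v_i,X_i)$, satisfies*

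$$
\mathbb P\Big(|T-\log(S_2/S_1)|\ge c\sqrt{1/I+1/n}\Big)\ge 3/8 .
$$

The error is taken to be infinite if $S_1S_2=0$. By Proposition 1, for large $I$ there are such models satisfying (A1)–(A4) with a fixed $B$. For $J\ge I$ we have $\rho^2\le2(1/I+1/n)$. In this range Theorem 2 is therefore minimax optimal up to a power of $\log(IJ)$, for $B$ large enough.

### 4.3 Discrete covariates

A discrete covariate can place the groups on disjoint composition surfaces. Theorem 2 then leaves one unknown unit for each group. The next result aligns these units.

**Theorem 4.** *Consider a fixed number of groups with known labels $w_j$ and $J$ samples each. Within each group, let the states be i.i.d. with a fixed density bounded below on $\Omega$. Assume model (2) with $v_i$ replaced by $v_{i,w_j}$. Let the parameters $(g_i,(v_{i,w})_w,X_i)$ be i.i.d. from a fixed law, with $g_i\in\mathcal G_b$ independent of the coefficients, and let each $(v_{i,w},X_i)$ have a compactly supported density.*

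*There are a constant $C_*$ and estimators $T_j$ such that, if $\rho\ell^{C_*}\to0$, then*

$$
\max_j|T_j-\log(S_j/S_1)|\to0
$$

*in probability. The maximum is over the samples of all groups.*

The alignment step uses bounds on the parameters. We prove neither a rate nor a running time for it.

## 5 Discussion

For the factor models of Theorem 1, the loss of absolute scale is a property of the Box–Cox family. The two most familiar compositional models, the log-linear and the linear, both belong to it. The zero-inflated model with Gaussian errors does not, and under the conditions of Proposition 1 its loads can be recovered without knowing the links.

The identifying assumption is that each expected *absolute* abundance depends on a single index. This is a substantive assumption. It has observable consequences, since (4) must have a zero, but it cannot be confirmed from counts alone. If each sample is additionally diluted by an arbitrary factor, the counts do not change and we recover the load before dilution. If these factors are independent of everything else and have a common mean, the expected abundances given the state are still recovered up to one unit.

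Condition (A1) excludes the rapidly decreasing weights of a Dirichlet process prior. However, the model only has to hold on a known panel of $I$ species that receives $n$ reads per sample. The ratio of any other species to the total of the panel is a function of the composition.

Our tuning is chosen to simplify the proofs, and the logarithmic factors are large. We make no claim about performance at the sizes of current studies. The optimal rate when $J$ is much smaller than $I$, adaptation to $K$, and a rate in Theorem 4 remain open.

## Supplementary Material

### S1 Proof of Theorem 1(b)

Consider an equivalent model. At a point $y$, write

$$
\alpha_i=\nabla f_i,\qquad \omega=\nabla c,\qquad \kappa_i=\frac{F_i''}{(F_i')^2}(\langle X_i,y\rangle).
$$

Then $\nabla^2f_i=\kappa_i\alpha_i\alpha_i^\top$. By Lemma 1 applied to (3),

$$
\{\kappa_i\alpha_i\alpha_i^\top-\mathcal Q(\alpha_i)\}R(\alpha_i-\omega)=0 \tag{5}
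$$

for every skew-symmetric $R$. Here $\mathcal Q(\alpha)=\nabla^2c+\Gamma(\alpha-\omega)$ is an affine map into the symmetric matrices.

Let $\mathcal O'$ be the set of $y$ at which no nonzero polynomial of degree at most three vanishes on all the $\alpha_i$. This is a rank condition on a matrix that is analytic in $y$. By general position, $\mathcal O'$ is open and dense.

**The form of $\mathcal Q$.** Suppose that $y\in\mathcal O'$ and $\omega\ne0$. Multiply (5) on the left by $(R'\alpha_i)^\top$, with $R'$ skew-symmetric. This removes the term in $\kappa_i$. The polynomial $(R'\alpha)^\top\mathcal Q(\alpha)R(\alpha-\omega)$ has degree at most three and vanishes at every $\alpha_i$, so it is zero. Consequently, for $\alpha\notin\{0,\omega\}$,

$$
x^\top\mathcal Q(\alpha)z=0\quad\text{whenever }x\perp\alpha\text{ and }z\perp\alpha-\omega. \tag{6}
$$

Take distinct $x,z$ in the hyperplane $\mathcal H=\{x:\langle\omega,x\rangle=1\}$. They are linearly independent. By (6) and symmetry, the affine function $\alpha\mapsto x^\top\mathcal Q(\alpha)z$ vanishes on both sets

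$$
\{\langle\alpha,x\rangle=0,\ \langle\alpha,z\rangle=1\}\quad\text{and}\quad\{\langle\alpha,x\rangle=1,\ \langle\alpha,z\rangle=0\}.
$$

Their affine hull is the hyperplane $\langle\alpha,x+z\rangle=1$. Hence

$$
x^\top\mathcal Q(\alpha)z=\kappa(x,z)\{\langle\alpha,x+z\rangle-1\},\qquad \kappa(x,z)=-x^\top\mathcal Q(0)z .
$$

By continuity this holds for all $x,z\in\mathcal H$.

Choose $\alpha$ not parallel to $\omega$. As functions of $x\in\mathcal H$, the left side and both factors on the right are affine, and the second factor is nonconstant. The first factor must therefore be constant in $x$. By symmetry it is also constant in $z$. Call its value $\kappa$. Since $\mathcal H$ spans $\mathbb R^K$, for all $\alpha$ we have

$$
\mathcal Q(\alpha)=\kappa\{\alpha\alpha^\top-(\alpha-\omega)(\alpha-\omega)^\top\}.
$$

Substitution in (5) gives $(\kappa_i-\kappa)\,\alpha_i^\top R\omega=0$ for all $R$. Thus $\kappa_i=\kappa$ unless $X_i$ is parallel to $\omega$.

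**The function $c$ is constant.** Otherwise $\omega\ne0$ at some point of $\mathcal O'$. At most one $X_i$ is parallel to $\omega$ there, and the others remain nonparallel to $\omega$ on a small ball in $\mathcal O'$. On this ball their functions $\kappa_i$ coincide.

The common function is a ridge function in two independent directions, so it is a constant $-\lambda$. The equation $F_i''=-\lambda(F_i')^2$ says that $e^{\lambda F_i}$ is affine, or that $F_i$ is affine if $\lambda=0$. By analyticity this extends to $\mathcal O$. We are then in case (a), a contradiction.

**The map $\psi$ is affine.** Now $\omega=0$ and $\mathcal Q=\Gamma$ is linear. Equation (5) gives $\Gamma(\alpha_i)R\alpha_i=0$. At points of $\mathcal O'$ it follows that $\Gamma(\alpha)R\alpha=0$ for all $\alpha$.

For linearly independent $x,z$, the linear function $\alpha\mapsto x^\top\Gamma(\alpha)z$ thus vanishes on $z^\perp$, and by symmetry on $x^\perp$. It is therefore zero. Hence $\Gamma=0$, which means that $\nabla^2\psi_l=0$ for all $l$. By continuity this holds on $\mathcal O$. ∎

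### S2 Proof of Theorem 2

The positive constants $c,C$ depend only on $K$ and $B$ and may change from line to line. We choose $C_*$ last. Since $\rho^2\ge1/I+1/J+1/n$, the hypothesis gives $\min(I,J,n)\ge\ell^{2C_*}$. By increasing $C_*$ we can thus assume that $\ell$ is large and that $\rho$ is smaller than any fixed power of $1/\ell$. We also have $\rho\ge e^{-\ell}$.

We call an event *likely* if it fails with probability at most $e^{-5\ell}$. We use at most $CIJ$ likely events, which gives the stated probability.

By (A1) and Cauchy's estimates, $|\operatorname{Im}f_i|\le1$ on a complex neighborhood of $\Omega$ of fixed width. There $I^{-1}\sum_i\mu_i$ has real part at least $c$. Hence $s$ and all the $u_i$ are holomorphic and uniformly bounded on this neighborhood.

Chernoff's inequality on a net of $\Omega$ shows that the following event is likely:

$$
\text{every ball of radius }r^2\text{ centered in }\Omega\text{ contains at least }cJr^{2K}\text{ states from each half.} \tag{7}
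$$

We condition on states satisfying (7).

**Lemma 3.** *Let $\mathcal C\subset\mathbb R^K$ be compact and convex and contain a ball of radius $h$. Let $q$ be a polynomial of degree at most $N$ with values in a Euclidean space. Its derivatives in unit directions are bounded on $\mathcal C$ by $(2N^2/h)\sup_{\mathcal C}\|q\|$. If every point of $\mathcal C$ is within $h/(4N^2)$ of at least $\nu$ of the points $t_j\in\mathcal C$, then*

$$
\sup_{\mathcal C}\|q\|^2\le\frac4\nu\sum_j\|q(t_j)\|^2 .
$$

*Proof.* Wilhelmsen (1974) proved that $|\nabla q|\le(4N^2/w)\sup|q|$ for real polynomials on a convex body of minimal width $w$. Applying this to linear functionals of $q$ gives the first claim. It follows that $\|q\|$ is at least half its maximum at points of $\mathcal C$ within $h/(4N^2)$ of a maximizer. This gives the second claim. ∎

#### Step 1: denoising

Put $\tau=1/I+1/n$ and $\xi_j=D_j-p(Y_j)$. For independent centered variables and $q\ge2$, the Marcinkiewicz–Zygmund inequality gives $\|\sum\zeta_i\|_{L^q}\le C\sqrt q\,(\sum\|\zeta_i\|_{L^q}^2)^{1/2}$. Take $q=5\ell$ and use (A2) and Markov's inequality. For each fixed $h\in\mathbb R^I$, it is likely that

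$$
\Big|I^{-1}\sum_ih_i\{A_{i,j}-\mu_i(Y_j)\}\Big|\le\ell^C\|h\|/\sqrt I. \tag{8}
$$

Similarly, each bound $A_{i,j}\le\ell^C$ is likely. Let $\mathcal A_j$ be the event that these bounds hold for all $i$ and that (8) holds for $h=\mathbf 1$. On $\mathcal A_j$,

$$
|\log(S_j/I)-s(Y_j)|\le\ell^C/\sqrt I,\qquad \max_iP_{i,j}\le\ell^C/I. \tag{9}
$$

Given abundances in $\mathcal A_j$, the value of $h$ at a single read has mean $\sum_ih_iP_{i,j}$ and variance at most $\ell^C\|h\|^2$. With $\bar h=\langle h,p(Y_j)\rangle_I$, which satisfies $|\bar h|\le C\|h\|$, we have

$$
\sum_ih_iP_{i,j}-\bar h=S_j^{-1}\sum_i(h_i-\bar h)\{A_{i,j}-\mu_i(Y_j)\}. \tag{10}
$$

Since $\langle h,D_j\rangle_I$ is the average of $h$ over the reads, it follows that

$$
\mathbb E\big(\langle h,\xi_j\rangle_I^2\,1_{\mathcal A_j}\big)\le\ell^C\tau\|h\|^2 .
$$

On $\mathcal A_j$, Bernstein's inequality makes each bound $n_{i,j}\le\ell^C(1+n/I)$ likely. Let $\mathcal B_j\subset\mathcal A_j$ be the event that these bounds also hold. The entries of $D_j$ are nonnegative with mean one, so $\|D_j\|^2\le\max_iD_{i,j}$. Thus $\|\xi_j\|^2\le\ell^CI\tau$ on $\mathcal B_j$.

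We use the following consequence of the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). If $Z_j$ are independent positive semidefinite $I\times I$ matrices of norm at most $L$, then

$$
\mathbb P\Big(\lambda_{\max}\Big(\sum_jZ_j\Big)\ge x\Big)\le Ie^{-x/L}\qquad\text{for }x\ge e^2\lambda_{\max}\Big(\sum_j\mathbb EZ_j\Big).
$$

Apply this to the operators $Z_j=1_{\mathcal B_j}\langle\xi_j,\cdot\rangle_I\,\xi_j$. Outside our exceptional events,

$$
\sup_{\|h\|=1}\frac1J\sum_j\langle h,\xi_j\rangle_I^2\le\ell^C\tau(1+I/J)=\ell^C\rho^2. \tag{11}
$$

Truncating the Chebyshev series of $e^{F_i}$ gives polynomials $\mu_i^N$ of degree at most $N$ with $|\mu_i-\mu_i^N|\le Ce^{-cN}\le\rho$ on $\Omega$. Fix one half of the samples. Let $\mathbf D$ and $\mathbf D^0$ have columns $J^{-1/2}D_j$ and $J^{-1/2}e^{-s(Y_j)}\mu^N(Y_j)$ for $j$ in this half. We view them as operators into $(\mathbb R^I,\|\cdot\|)$. The rank of $\mathbf D^0$ is at most $d$, and $\|\mathbf D-\mathbf D^0\|_{op}\le\ell^C\rho$ by (11).

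Let $\Pi$ project onto the leading $d$ left singular vectors of $\mathbf D$. Then

$$
\|(1-\Pi)\mathbf D^0\|_{op}\le\|(1-\Pi)\mathbf D\|_{op}+\|\mathbf D-\mathbf D^0\|_{op}\le2\|\mathbf D-\mathbf D^0\|_{op}.
$$

As $d\le\ell^C$, the Frobenius norm of $(1-\Pi)\mathbf D^0$ is also at most $\ell^C\rho$. Apply Lemma 3 on $\Omega$ to the polynomial $(1-\Pi)\mu^N$, using (7). We obtain

$$
\sup_\Omega\|(1-\Pi)p\|\le\ell^C\rho. \tag{12}
$$

Now take $j$ in the other half, and condition on $h_1,\dots,h_d$, which are independent of sample $j$. Given abundances in $\mathcal A_j$, Chebyshev's inequality puts each block average within $\ell^C/\sqrt n$ of $\sum_ih_{l,i}P_{i,j}$ with probability at least $3/4$. By Hoeffding's inequality, the median is likely to satisfy the same bound. Together with (8) and (10), this gives

$$
|\hat\beta_{l,j}-\langle h_l,p(Y_j)\rangle_I|\le\ell^C\sqrt\tau .
$$

The entries of $p$ lie in $[1/\ell,\ell]$, where the logarithm is $\ell$-Lipschitz. Combining the last display with (12), and exchanging the halves, yields

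$$
\max_j\|\hat u_j-u(Y_j)\|\le\delta,\qquad\text{where }\delta=\ell^C\rho\le r^2. \tag{13}
$$

The rest of the proof is deterministic.

#### Step 2: local coordinates

Fix a sample $k$, and let $W$ be the derivative of $u$ at $Y_k$. By (A3), its singular values lie in $[1/B,C]$. For $j\in\mathcal N_k$, (A3) and (13) give $|Y_j-Y_k|\le Cr$. Whenever $|Y_j-Y_k|\le Cr$, Taylor's formula gives

$$
\hat u_j-\hat u_k=W(Y_j-Y_k)+O(r^2). \tag{14}
$$

The convex set $\Omega_k=\{y\in\Omega:\|W(y-Y_k)\|\le r/2\}$ contains a ball of radius $cr$. By (14), every sample whose state is within $r^2$ of $\Omega_k$ belongs to $\mathcal N_k$. Also, every sample joined to $k$ in Step 4 of the algorithm has its state in $\Omega_k$.

By (7) and (14), some $K$ of the vectors $\hat u_j-\hat u_k$, $j\in\mathcal N_k$, span a volume of at least $cr^K$. The selected vectors have length at most $r$, so their smallest singular value is at least $cr$. By (14), every unit vector in their span is then within $Cr$ of the range of $W$. Both spaces have dimension $K$. It follows that $V=E^*W$ has singular values in $[c,C]$.

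Put $t(y)=E^*(u(y)-\hat u_k)$. This map is holomorphic and bounded near $Y_k$, its derivative at $Y_k$ is $V$, and $|t(Y_k)|\le\delta$. The inverse function theorem gives a holomorphic inverse $y(t)$ on a complex ball $|t|<c$. Its Jacobian and the inverse of its Jacobian are bounded by $C$, and $y(t(y'))=y'$ for $|y'-Y_k|\le Cr$.

The coordinates of $U(t)=u(y(t))$ are bounded on this ball. Let $U^N$ be its Taylor polynomial of degree $N$ at zero. On $|t|\le r$, the difference $U-U^N$ and its first two derivatives are at most $(Cr)^{N-1}\le\rho$.

For $j\in\mathcal N_k$ we have $|\hat t_j|\le r$ and $|\hat t_j-t(Y_j)|\le\delta$. Hence $\|\hat u_j-U^N(\hat t_j)\|\le C\delta$. Least squares is an orthogonal projection, so

$$
\sum_{j\in\mathcal N_k}\|(\hat U-U^N)(\hat t_j)\|^2\le CJ\delta^2. \tag{15}
$$

By (14), $\hat t_j=V(Y_j-Y_k)+O(r^2)$. Let $\mathcal C_k$ be the closed $C_1r^2$-neighborhood of $V(\Omega_k-Y_k)$. We choose the constant $C_1$ so that $\mathcal C_k$ contains $\hat t_j$ whenever $Y_j$ is within $r^2$ of $\Omega_k$.

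The set $\mathcal C_k$ is convex and lies in $\{|t|\le r\}$. It contains the origin and a ball of radius $cr$. By (7), each of its points is within $Cr^2$ of at least $cJr^{2K}$ points $\hat t_j\in\mathcal C_k$ with $j\in\mathcal N_k$. Since $N^2r=1/\ell$ is small, Lemma 3 applies to (15). Using its derivative bound twice, we conclude that

$$
\sup_{t\in\mathcal C_k}\|\partial^\beta(\hat U-U)(t)\|\le\ell^C\rho\qquad\text{for all multi-indices }|\beta|\le2. \tag{16}
$$

#### Step 3: regression

Fix $t\in\mathcal C_k$. The entries of the true $a_i$ and $H_i$ are bounded by $C\le\ell$, so clipping preserves (16). Each residual in (4) has degree at most two in $(a_i,H_i)$ and is affine in $\vartheta$. Therefore

$$
|\hat\Lambda(\vartheta)-\Lambda(\vartheta)|\le\ell^C\rho\,(1+|\vartheta|). \tag{17}
$$

The formula for $q_R^*$ in Lemma 2 shows that $|\vartheta^*|\le C$. Comparing the minimizer $\hat\vartheta$ with $\vartheta^*$ gives

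$$
\hat\Lambda(\hat\vartheta)^2+\rho^2|\hat\vartheta|^2\le\ell^C\rho^2 .
$$

Thus $|\hat\vartheta|\le\ell^C$, and (17) gives $\Lambda(\hat\vartheta)\le\ell^C\rho$. Since $|y(t)-Y_k|\le Cr\le1/B$, condition (A4) applies at $y(t)$. Lemma 2 now yields

$$
\sup_{t\in\mathcal C_k}|\hat\omega_k(t)-\nabla(s\circ y)(t)|\le\ell^C\rho. \tag{18}
$$

#### Step 4: integration

If $j$ is joined to $k$, the segment from $0$ to $\hat t_j$ lies in $\mathcal C_k$. Its endpoints are within $\delta$ of $t(Y_k)$ and $t(Y_j)$. The Riemann sum of the true gradient along this segment has error at most $C/I$. By (18),

$$
|\hat\Delta_{k,j}-s(Y_j)+s(Y_k)|\le\ell^C\rho .
$$

To connect two samples, place points at spacing $cr$ on the segment between their states, and choose a state near each point by (7). This gives a path with at most $C/r$ edges. Summing errors along a shortest path gives $|\hat s_j-s(Y_j)+s(Y_1)|\le\ell^C\rho$. The theorem follows from (9) and (13). ∎

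### S3 Proof of Proposition 1

By Helly's selection theorem and dominated convergence, $\{m_g:g\in\mathcal G_b\}$ is compact for locally uniform convergence on $\mathbb C$. Its members are positive on $\mathbb R$, and the coefficients are bounded. This gives (A1). Polynomial growth and Gaussian moments give (A2).

Write $F=\log m_g$ and $\theta=v+\langle X,y\rangle$. For $|y|,|y'|\le2$, consider the following functions of $(v,X)$:

$$
\Psi=F''(\theta)\langle X,e\rangle X-q(F'(\theta)X),\qquad |e|^2+|q|^2=1,\ q\in\mathcal P_2,
$$

$$
\Xi=\langle X,e\rangle\int_0^1F'(v+\langle X,y'+t(y-y')\rangle)\,dt-a,\qquad |e|^2+a^2=1 .
$$

Both are real analytic on $\mathbb R^{1+K}$. We claim that neither is identically zero.

If $\Xi\equiv0$, setting $X=0$ gives $a=0$. Then $F'>0$ gives $e=0$, a contradiction.

If $\Psi\equiv0$, substitute $\alpha=F'(\theta)X$. We get

$$
\frac{F''(\theta)}{F'(\theta)^2}\langle\alpha,e\rangle\alpha=q(\alpha)\qquad\text{for all }\theta\text{ and }\alpha .
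$$

If $e=0$ then $q=0$, which is excluded. Otherwise $F''/(F')^2$ is constant, so $m_g$ is Box–Cox. This was ruled out in Section 2.3.

The zero set of a nonzero analytic function has Lebesgue measure zero. Hence $\mathbb E|\Psi|^2>0$ and $\mathbb E\,\Xi^2>0$. These expectations are continuous in $(m_g,y,y',e,q,a)$, so by compactness they are at least some $c>0$.

The variables $|\Psi|^2$ and $\Xi^2$ are uniformly bounded, and uniformly Lipschitz in the finite-dimensional parameters $(y,y',e,q,a)$. Apply Hoeffding's inequality on a fixed finite net of these parameters. With probability at least $1-Ce^{-cI}$, both averages over the $I$ species are at least $c/2$ for all parameter values.

By homogeneity in $(e,q)$, the bound for $\Psi$ gives (A4). By homogeneity in $(e,a)$, we may take $e=y-y'$ and $a=s(y)-s(y')$ in the bound for $\Xi$. This gives (A3). ∎

### S4 Proof of Theorem 3

Reveal $S_1$ and all samples other than the second. They are independent of the second sample, so it suffices to consider estimation of $\log S$ from one sample with latent vector $Q$.

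Suppose that we construct a second vector $Q'$, with its load $S'$ and multinomial counts, such that:

- the laws of $Q$ and $Q'$ are within $\eta_1$ in total variation;
- with probability at least $1-\eta_2$, the counts agree, and either $SS'=0$ or $|\log S-\log S'|\ge2a$.

On the latter event, an estimator cannot be at distance less than $a$ from both log loads. Its probability $\pi$ of having error less than $a$ thus satisfies $2\pi-\eta_1\le1+\eta_2$. If $\eta_1+\eta_2\le1/4$, then $\pi\le5/8$. We give two such constructions.

**The term $1/I$.** Take $Q'=e^hQ$ with $h=c/\sqrt I$. The composition is unchanged and $S'=e^{2h}S$, so we can take $a=h$ and $\eta_2=0$. Given the state, the Kullback–Leibler divergence between the two Gaussian laws is at most $CIh^2$. For small $c$, Pinsker's inequality gives $\eta_1\le1/4$. This proves the theorem when $n\ge c_0I$, for any fixed $c_0>0$.

**The term $1/n$.** Let $n<c_0I$ and $h=c_1/\sqrt n$. Replace the state $Y$ by $Y'=Y+he_1$ and keep the errors $\epsilon_i$. For small $c_1$ we have $\eta_1\le Ch\le1/20$.

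Put $\bar\mu=e^s$. On the ball of radius two, $\bar\mu$ is bounded above and away from zero. The second derivative of $\mathbb E(\theta+\epsilon)_+^2$ is $2\Phi(\theta)$, where $\Phi$ is the normal distribution function. Hence $\partial_1^2\bar\mu\ge c$ on this ball.

The function $\bar\mu(y+he_1)-\bar\mu(y)$ therefore increases in $y_1$ with slope at least $ch$. For a small constant $c_2$, it follows that $|\bar\mu(Y')-\bar\mu(Y)|\ge c_2h$ with probability at least $19/20$.

By Chebyshev's inequality, with probability at least $19/20$, both $|S/I-\bar\mu(Y)|$ and $|S'/I-\bar\mu(Y')|$ are at most $C/\sqrt I$. Choose $c_0$ small in terms of $c_1$ and $c_2$. On the intersection of these two events, $S$ and $S'$ are of order $I$ and $|\log S'-\log S|\ge ch$.

Finally, $x_+$ is Lipschitz, so $\sum_i(\sqrt{A_i}-\sqrt{A_i'})^2\le CIh^2$. On the same events, normalization gives $\sum_i(\sqrt{P_i}-\sqrt{P_i'})^2\le Ch^2$. The laws of the $n$ reads are then within $C\sqrt n\,h=Cc_1$ in total variation. For small $c_1$, the counts can be coupled to agree with conditional probability at least $19/20$. Thus $\eta_2\le3/20$, with $a$ of order $n^{-1/2}$. ∎

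### S5 Proof of Theorem 4

Let $f_w$ be the vector of log expected abundances in group $w$. Apply Proposition 1 and Theorem 2 within each group. There are numbers $c_w\in[-B,B]$ such that, uniformly in $j$ and in probability,

$$
\hat s_j+c_{w_j}-\log(S_j/I)\to0,\qquad \|\hat f_j+c_{w_j}\mathbf 1-f_{w_j}(Y_j)\|\to0. \tag{19}
$$

It remains to estimate the differences of the $c_w$.

**The estimator.** Select $I_0=\binom{K+3}3$ species uniformly at random, and restrict all vectors to them. The law of their parameters does not depend on $I$. They are almost surely in general position in every group, because their gradients at the origin are independent and have densities.

Consider candidate links $\tilde g_i\in\mathcal G_b$, candidate coefficients in a fixed compact set containing the support, and shifts $\tilde c_w\in[-B,B]$. Identifying $\tilde g_i$ with $m_{\tilde g_i}$ makes this a compact set. Let $\tilde f_w$ be the corresponding log expected abundances, and minimize

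$$
\frac1J\sum_j\operatorname{dist}\big(\hat f_j+\tilde c_{w_j}\mathbf 1,\ \tilde f_{w_j}(\Omega)\big).
$$

By (19) and Markov's inequality, the average error in the selected coordinates tends to zero in probability. The distance is 1-Lipschitz in its first argument, and the $f_w$ are uniformly Lipschitz. The criterion therefore differs by $o_{\mathbb P}(1)$, uniformly over candidates, from

$$
L=\sum_w\mathbb E_w\operatorname{dist}\big(f_w(Y)+d_w\mathbf 1,\ \tilde f_w(\Omega)\big),\qquad d_w=\tilde c_w-c_w .
$$

Here $\mathbb E_w$ integrates over a new state from group $w$. The function $L$ is continuous and vanishes at the truth. We show that all the $d_w$ are equal at every zero of $L$.

**Zeros of $L$.** If $L=0$, then $f_w(\Omega)+d_w\mathbf 1\subset\tilde f_w(\Omega)$. The set on the left has dimension $K$, so the candidate vectors $\tilde X_i$ span $\mathbb R^K$. Since $m_{\tilde g_i}'>0$, the map $\tilde f_w$ is an analytic embedding. Hence $\psi_w=\tilde f_w^{-1}\circ(f_w+d_w\mathbf 1)$ defines an equivalent model on the interior of $\Omega$. By Theorem 1, $\psi_w$ is affine.

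Fix one selected species, with true and candidate mean functions $m$ and $\tilde m$. Restricting $y$ to a line parallel to its vector $X$ gives

$$
\tilde m(\phi_w(\theta))=e^{d_w}m(\theta)
$$

on an interval, where $\phi_w$ is a nonconstant affine function. By analyticity this holds on $\mathbb R$. For two groups, put $\phi=\phi_{w'}^{-1}\circ\phi_w$. Then

$$
m(\phi(\theta))=e^{d_w-d_{w'}}m(\theta).
$$

If $\phi$ has a fixed point, positivity of $m$ gives $d_w=d_{w'}$. Otherwise $\phi$ is a translation. In that case $d_w\ne d_{w'}$ would make $m$ grow exponentially in one direction, contrary to its polynomial bound.

**Conclusion.** Fix $\eta>0$. By compactness, $L$ has a positive minimum over the candidate links and coefficients and the vectors $(d_w)$ with $|d_w|\le2B$ and $\max_{w,w'}|d_w-d_{w'}|\ge\eta$. This minimum depends only on the parameters of the selected species, whose law is fixed. The minimizing shifts $\hat c_w$ thus satisfy $\hat c_w-\hat c_{w'}-(c_w-c_{w'})\to0$ in probability. By (19), the estimators $T_j=\hat s_j+\hat c_{w_j}-\hat s_1-\hat c_{w_1}$ have the required property. ∎
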